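# Multiobjective Optimization with Individual GAI Networks: the Exact Approximation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the approximation of the Pareto set when each of $m$ agents has her own generalized additive (GAI) utility network. Every network is tractable, but their union may have large treewidth. Subutilities are nonnegative and involve at most $k$ attributes, and domain sizes are unrestricted. For all fixed $m,k\ge2$, and assuming P ≠ NP, we determine exactly which vectors of individual guarantees can be approached in polynomial time. All of them are obtained by one deterministic algorithm, which merges pieces of individually optimal solutions according to a priority order. The best factor common to all agents is $(3+\sqrt5)/2$ for two agents with pairwise subutilities. For fixed $m$ and growing $k$, it is asymptotic to $k/\ln^{(m-1)}k$, where the logarithm is iterated $m-1$ times. This asymptotic law still holds if the cliques themselves have at most $k$ attributes. If they have at most two, the threshold is exactly $m$.

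## 1 Introduction

Collective decisions often involve choosing values for many attributes at once. GAI decompositions describe preferences over such choices by sums of small subutilities [Bacchus and Grove, 1995], and GAI networks arrange these subutilities in a tree on which optimization is easy [Gonzales and Perny, 2004]. With several agents, one looks for a small set of solutions representing all Pareto-optimal tradeoffs up to a known loss [Papadimitriou and Yannakakis, 2000]. Dubus, Gonzales and Perny [2009] obtained a fully polynomial approximation scheme (FPTAS) for this task, for a fixed number of agents whose utilities decompose along *the same* network.

However, a decomposition expresses the preferences of one individual, and different individuals need not perceive the same interactions. A common network can always be built by triangulating the union of the individual ones. Its cliques may then be very large, even for two agents whose networks are chains. This raises a basic question for the multiagent use of GAI models: what can be guaranteed to a group when we only know that each member is tractable?

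Earlier work treats neighboring questions. For one objective, approximation schemes exist when the whole interaction graph is fractionally treewidth-fragile [Romero *et al.*, 2023], a property that unions of two trees may lack. For one objective with pairwise constraints of bounded degree, optimizing over forests is nearly optimal under the Unique Games Conjecture [Lee and Manurangsi, 2024]. The closest multiobjective work is that of Bhangale *et al.* [2015], who approximate several constraint satisfaction problems simultaneously. They assume no structure, and their factor for general constraints is exponential in the arity and grows with the domain size.

Our purpose is to answer the question exactly, for any fixed number of agents and any fixed bound on the number of attributes per nonnegative subutility. Section 2 defines a region of guarantees and states the results. Section 3 shows how to attain every point of this region. Section 4 proves that no other point is attainable unless P = NP. Section 5 gives the numerical and asymptotic values of the threshold.

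## 2 Coverings and their Guarantees

Solutions are the elements of a product $\mathcal X=X_1\times\dots\times X_n$ of finite domains. A *GAI tree* is a tree whose nodes, called *cliques*, are sets of attributes, such that the cliques containing any given attribute form a subtree. Adjacent cliques may be disjoint.

**Definition 1** *In an $(m,k)$-instance, each agent $i\in\{1,\dots,m\}$ has a utility $u^i=\sum_f u^i_f$ and a GAI tree $T^i$. Each subutility $u^i_f$ takes values in $\mathbb Z_+$ and depends on at most $k$ attributes, all lying in one clique of $T^i$. The size of the instance is its encoding length plus the total number of instantiations of the cliques of $T^1,\dots,T^m$.*

The usual collect algorithm thus maximizes any single $u^i$ in polynomial time, even when some attributes are fixed. No relation between the trees is assumed.

**Definition 2** *A set $\mathcal W\subseteq\mathcal X$ is a $\rho$-covering, for $\rho\in\mathbb R^m$, if for every $x^*\in\mathcal X$ there is $x\in\mathcal W$ such that $u^i(x)\ge\rho_i\,u^i(x^*)$ for all $i$. A vector $\rho\in[0,1]^m$ is attainable on a class of instances if, for every fixed $\varepsilon>0$, a $(\rho-\varepsilon)$-covering can be computed in polynomial time. A factor $\alpha\ge1$ is attainable if $(1/\alpha,\dots,1/\alpha)$ is.*

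Here and below, scalars are subtracted from vectors componentwise. The following example suggests which vectors to expect.

**Example 1** *Place the attributes on a square grid. Agent 1 has a subutility on each horizontal edge and agent 2 on each vertical edge. Each needs only cliques of two attributes, whereas a common tree needs a clique of more than $\sqrt n$ attributes. Take an optimal solution of each agent. Give each row to agent 1 independently with probability $q$, and leave the other rows to agent 2. A subutility of agent 1 is preserved with probability at least $q$, and one of agent 2 with probability at least $(1-q)^2$. These numbers are equal for $1/q=(3+\sqrt5)/2$.*

With more agents, each one can in turn claim a random part of what her predecessors have left.

**Definition 3 (Priority region)** *$\mathcal R(m,k)$ is the set of vectors $\rho$ which, after some renumbering of the agents, can be written as*
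$$\rho_i=q_i\prod_{j<i}(1-q_j)^k,\qquad q_1,\dots,q_m\in[0,1].$$

**Theorem 1** *Fix $m,k\ge2$. Every vector of $\mathcal R(m,k)$ is attainable on $(m,k)$-instances. If P ≠ NP, no other vector $\rho\in[0,1]^m$ is attainable. The latter holds even if each agent's cliques are pairwise disjoint and the cliques and domains have sizes bounded by a constant depending on $m$, $k$ and $\rho$.*

One may hope to do much better when the cliques are as small as the subutilities. The next result limits this hope. We write $\ln^{(j)}$ for the logarithm iterated $j$ times.

**Theorem 2** *Assume P ≠ NP, fix $m\ge2$, and consider the instances whose cliques have at most $k\ge2$ attributes.*

1. *For $k=2$, a vector $\rho\in[0,1]^m$ is attainable if and only if $\sum_i\rho_i\le1$.*
2. *For $m=2$, the set of attainable vectors contains $\mathcal R(2,k)$ and is contained in $\mathcal R(2,k-1)$.*
3. *As $k\to\infty$, the best attainable factor is $(1+o(1))\,k/\ln^{(m-1)}k$.*

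Membership in $\mathcal R(m,k)$ is easy to test. Put $\kappa=k-1$ and, for $r\ge0$ and $0\le c\le r^k$, let
$$\varphi_c(r)=r-c/r^{\kappa},\qquad\text{with }\varphi_0(0)=0 .$$
This function is nondecreasing in $r$ and nonincreasing in $c$. It is also homogeneous: $\varphi_{\theta^kc}(\theta r)=\theta\varphi_c(r)$.

Call a nonnegative list $(c_1,\dots,c_m)$ *admissible* if its *residuals* $r_0=1$, $r_j=\varphi_{c_j}(r_{j-1})$ are all defined, that is, if $c_j\le r_{j-1}^k$ for all $j$. Writing $c_j=q_jr_{j-1}^k$ gives $r_j=(1-q_j)r_{j-1}$. Hence $\rho\in\mathcal R(m,k)$ if and only if some ordering of its components is admissible.

**Lemma 1** *$\mathcal R(m,k)$ is compact and downward closed in $[0,1]^m$. A vector belongs to it if and only if its components, sorted in nondecreasing order, form an admissible list.*

*Proof.* The region is a finite union of continuous images of $[0,1]^m$, and it is downward closed by monotonicity of $\varphi$.

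Suppose that $a$ immediately precedes $b<a$ in an admissible list. If $b=0$, they can be exchanged. Otherwise, by homogeneity, assume that the residual before $a$ is 1, so that $a<1$. By convexity, $((1-t)^{-\kappa}-1)/t$ is nondecreasing on $(0,1)$. Therefore
$$1-b-a(1-b)^{-\kappa}\ \ge\ 1-a-b(1-a)^{-\kappa}\ \ge\ 0 .$$
So the exchanged pair is admissible and leaves a residual at least as large. Repeated exchanges sort the list. ∎

For instance, $\rho\in\mathcal R(2,k)$ if and only if $\max_i\rho_i\le(1-\min_i\rho_i)^k$.

## 3 Covering Computation using Individual GAI nets

### 3.1 Merging Individual Solutions

The guarantee in Example 1 holds only in expectation, whereas a covering needs one solution that serves all agents together. To obtain it, we first fix the attributes of a few cliques, so that each tree falls into pieces of little value. Fixing influential variables to obtain concentration is an idea also used by Bhangale *et al.* [2015].

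By duplicating cliques, we may assume that every tree has maximum degree 3. Each subutility is assigned to one clique containing its attributes. Suppose that a set $B^i$ of cliques is chosen in each tree, and let $H$ be the set of all attributes in the chosen cliques. The other attributes are *free*. The *pieces* of agent $i$ are the connected components of $T^i-B^i$. A free attribute occurs in at most one piece of each agent.

**Function** `PriorityCover`$(b)$
01 $\mathcal W\leftarrow\emptyset$
02 **for all** $B^1,\dots,B^m$ with $|B^i|\le b$, and all instantiations $x_H$ of $H$ **do**
03 &emsp;for each $i$, compute a solution $y^i$ maximizing $u^i$ given $x_H$
04 &emsp;**for all** orders of the agents and all sets of pieces, called *active*, **do**
05 &emsp;&emsp;give each free attribute its value in $y^i$, where $i$ is the first agent with an active piece containing it (any value if there is none)
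06 &emsp;&emsp;add the resulting extension of $x_H$ to $\mathcal W$
07 &emsp;**done**
08 **done**
09 **return** $\mathcal W$

Each agent has at most $2b+1$ pieces. Hence, on an instance of size $I$, the running time is $m!\,I^{O(mb)}$.

**Proposition 1** *Let $0<\varepsilon<1$ and $b=\lceil(5m^2k/\varepsilon^2)^2\rceil$. On any $(m,k)$-instance, `PriorityCover`$(b)$ returns a set that is a $(\rho-\varepsilon)$-covering for every $\rho\in\mathcal R(m,k)$.*

*Proof.* Fix $\rho$, with the numbering and the $q_i$'s of Definition 3, and fix $x^*$. Rescale the utilities so that $u^i(x^*)=1$. Agents with $u^i(x^*)=0$ need no guarantee, and all their weights below are taken to be zero. Put $\delta=1/b$.

*Pieces.* Root $T^i$. As long as possible, take a deepest clique whose remaining subtree has value more than $\delta$ at $x^*$, put it in $B^i$, and discard that subtree. This selects at most $b$ cliques, and every piece has value at most $\delta$ at $x^*$. Consider the iteration with these sets $B^i$ and with $x_H=x^*_H$.

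*Weights.* Given $x_H$, the pieces of agent $i$ depend on disjoint sets of free attributes. So $y^i$ maximizes the value of each of them. We can therefore choose weights $0\le w^i_f\le u^i_f(y^i)$ whose sum over each piece equals the value of that piece at $x^*$. For subutilities assigned to $B^i$, set $w^i_f=u^i_f(x^*)$. Then $\sum_fw^i_f=1$.

For a piece $Q$ of an agent $j\ne i$, let $\lambda_i(Q)$ be the total weight of the subutilities of $i$ that have a free attribute in $Q$. The sum of $\lambda_i(Q)$ over the pieces of $j$ is at most $k$. Call $Q$ *heavy* if $\lambda_i(Q)>\sqrt\delta$ for some $i\neq j$. Agent $j$ has at most $mk/\sqrt\delta$ heavy pieces, so they carry at most $mk\sqrt\delta$ of her own weight.

*Activation.* Leave heavy pieces inactive, and activate every other piece of each agent $j$ independently with probability $q_j$. A subutility of agent $i$ *survives* if it is assigned to $B^i$, or if its piece is active and none of its free attributes lies in an active piece of an earlier agent. It then takes the same value in the merged solution $x$ as in $y^i$. Hence $u^i(x)\ge S_i$, where $S_i$ is the surviving weight of agent $i$.

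The free attributes of a subutility meet at most $k$ pieces of each earlier agent. Outside heavy pieces, it therefore survives with probability at least $q_i\prod_{j<i}(1-q_j)^k=\rho_i$. Thus
$$\mathbb E S_i\ge\rho_i-mk\sqrt\delta\ge\rho_i-\varepsilon/2 .$$
Switching a piece of $i$ changes $S_i$ by at most its weight. Switching a piece $Q$ of another agent changes $S_i$ by at most $\lambda_i(Q)$. Over the pieces that are not heavy, the squares of these bounds sum to at most $\delta+(m-1)k\sqrt\delta\le mk\sqrt\delta$. By the Efron–Stein inequality, this also bounds the variance of $S_i$. Chebyshev's inequality gives
$$\Pr[S_i<\rho_i-\varepsilon]\le 4mk\sqrt\delta/\varepsilon^2<1/m .$$
So some set of active pieces serves all the agents, and line 04 examines it. ∎

This proves the positive part of Theorem 1.

### 3.2 Cliques of Two Attributes

When cliques have at most two attributes, it is better to build a common network from parts of the individual ones. We use the FPTAS of Dubus *et al.* [2009] in the following form: for fixed $m$, nonnegative subutilities and a common GAI tree, the vector $(1,\dots,1)$ is attainable. (Zero values are given their own class in the logarithmic grid of that scheme.)

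**Proposition 2** *For fixed $m$ and cliques of at most two attributes, every $\rho\in[0,1]^m$ with $\sum_i\rho_i\le1$ is attainable.*

*Proof.* After adding up subutilities on the same pair, the pairwise subutilities of each agent form a forest on the attributes $1,\dots,n$. Root these forests. Take an integer $b>9m/\varepsilon^2$ and the least prime $p>\max(n,3/\varepsilon)$.

Enumerate all partitions of $\{0,\dots,p-1\}$ into possibly empty intervals $J_1,\dots,J_m$, all pairs $(\beta,\beta')$ of residues, and all sets $B$ of at most $mb$ subutilities. For each choice, keep only:

- the subutilities in $B$ and those with at most one attribute;
- the edge from $v$ to its parent in the forest of $i$, whenever $(\beta v+\beta')\bmod p\in J_i$.

Outside $B$, each attribute contributes at most one edge, so each component has at most one cycle. The kept subutilities thus have a common GAI tree with cliques of at most $mb+3$ attributes. Run the FPTAS on them with accuracy $\varepsilon/3$, and return the union of all the outputs.

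Fix $x^*$, and choose intervals with $|J_i|\ge\lfloor\rho_ip\rfloor$. Let $B$ contain the subutilities with $u^i_f(x^*)>u^i(x^*)/b$. For uniform $(\beta,\beta')$, the residues of the attributes are uniform and pairwise independent. If $u^i(x^*)>0$, the kept fraction of $u^i(x^*)$ therefore has mean at least $\rho_i-\varepsilon/3$ and variance at most $1/b$. By Chebyshev's inequality, for some $(\beta,\beta')$ it is at least $\rho_i-2\varepsilon/3$ for all such $i$. The FPTAS loses at most another $\varepsilon/3$, and the discarded subutilities are nonnegative. ∎

## 4 Optimality of the Guarantees

We shall construct instances in which an attribute can almost never be useful to two agents at once. Solving them amounts to sharing the attributes among the agents. We first show that no way of sharing beats a priority order.

### 4.1 Priority Orders are the Best Way of Sharing

In Definition 3, each agent has a single turn. The key property is that an additional turn brings nothing. Suppose that agent $i$ first takes a fraction $1-\theta$ of her pieces, after which a rule with guarantees $\rho'$ is applied to the remainder. The resulting guarantees are those of the next lemma.

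**Lemma 2** *Let $\rho'\in\mathcal R(m,k)$, let $i$ be an agent and let $0<\theta\le1$. Put $\rho_i=1-\theta+\theta\rho'_i$, and $\rho_j=\theta^k\rho'_j$ for $j\ne i$. Then $\rho\in\mathcal R(m,k)$.*

*Proof.* Number the agents so that $\rho'_1\le\dots\le\rho'_m$, and write $i=s+1$. By Lemma 1 this list is admissible. Let $\bar r_0,\dots,\bar r_m$ be its residuals. We have $\bar r_s>0$, since either $\rho'_i>0$ or all earlier entries vanish. We show that $\rho$ is admissible in the same order, by shrinking the additional turn continuously.

For $z\in[\theta,1]$ and $1\le j\le s$, define
$$r_0=z,\qquad r_j=\varphi_{\rho_j}(r_{j-1}),\qquad q_j=\rho_j/r_{j-1}^k .$$
By homogeneity and monotonicity, $r_j\ge\theta\bar r_j>0$, with $r_j=\theta\bar r_j$ at $z=\theta$. In particular $q_j<1$. For $0\le j\le s$, put
$$g_j=\frac{r_j}{z}=\prod_{l\le j}(1-q_l),\qquad P_j=\frac{dr_j}{dz}=\prod_{l\le j}(1+\kappa q_l).$$
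Finally, let $y=\rho_i-1+z$ and $\psi(z)=r_s-y\,g_s^{-\kappa}$. Then $\psi(\theta)=\theta\bar r_{s+1}$. Moreover $\psi(1)$, provided it is nonnegative, is the residual of the list $\rho$ after position $s+1$.

We claim that $\psi$ is nondecreasing. Set $q_{s+1}=yz^\kappa/r_s^k$ and
$$D_j=P_j+\kappa q_{j+1}(P_j-g_j),\qquad 0\le j\le s .$$
Since $dg_s/dz=(P_s-g_s)/z$, we have $d\psi/dz=D_s-g_s^{-\kappa}$.

The ordering gives $\rho_1\le\dots\le\rho_s\le\theta^k\rho'_i\le yz^\kappa$. Hence, for $1\le j\le s$,
$$q_{j+1}\ge\rho_j/r_j^k=q_j(1-q_j)^{-k}.$$
Write $q=q_j$. As $P_j\ge g_j$, it follows that
$$D_j\ \ge\ \bigl(1+\kappa q(1-q)^{-k}\bigr)P_j-\kappa q(1-q)^{-k}g_j .$$
On the other hand, $D_{j-1}=P_j-\kappa q\,g_j/(1-q)$, so
$$(1-q)^{-\kappa}D_{j-1}=(1-q)^{-\kappa}P_j-\kappa q(1-q)^{-k}g_j .$$
The mean value theorem gives $(1-q)^{-\kappa}\le1+\kappa q(1-q)^{-k}$. Therefore $D_j\ge(1-q_j)^{-\kappa}D_{j-1}$. Since $D_0=1$, we get $D_s\ge g_s^{-\kappa}$, which proves the claim.

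Thus $\psi(1)\ge\theta\bar r_{s+1}\ge0$. By homogeneity and monotonicity again, the residual of $\rho$ after each later position $j$ is defined and is at least $\theta\bar r_j$. ∎

We now pass to arbitrary ways of sharing. Condition (1) below is an approximate form of the feasibility condition for reduced-form auctions [Border, 1991]. Its links with submodularity and majorization are known [Che *et al.*, 2013; Hart and Reny, 2015]. We combine these tools with Lemma 2. For $s\in\{0,\dots,N\}^m$, let $h(s)=1-\prod_i(1-s_i/N)$.

**Lemma 3** *Let $L$ be a set of $N$ elements, let $\zeta\ge0$, and let $f_1,\dots,f_m:L\to[0,1]$ satisfy*
$$\frac1N\sum_i\sum_{\ell\in S_i}f_i(\ell)\le h(|S_1|,\dots,|S_m|)+\zeta\quad\text{for all }S_1,\dots,S_m\subseteq L.\tag{1}$$
*Then there is $\rho\in\mathcal R(m,k)$ such that $\frac1N\sum_\ell f_i(\ell)^k\le\rho_i+k(\zeta+m/N)$ for all $i$.*

*Proof.* List the values of each $f_i$ as $f_i(1)\ge\dots\ge f_i(N)$. Set $\Phi_i(0)=0$, and $\Phi_i(\tau)=\frac1N\sum_{t\le\tau}f_i(t)-\zeta$ for $\tau\ge1$. By (1),
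$$\textstyle\sum_i\Phi_i(s_i)\le h(s)\quad\text{for all }s.\tag{2}$$
Raise the numbers $\Phi_i(\tau)$, $\tau\ge1$, one after another, each as far as (2) permits. Call $s$ *tight* if equality now holds in (2). The origin is tight, and for all $i$ and $\tau$ some tight point has $s_i=\tau$. Since $h$ is submodular and the left side of (2) is modular, tight points are closed under componentwise minimum $\wedge$ and maximum $\vee$. In particular $(N,\dots,N)$ is tight.

*A path.* Take a maximal chain of tight points. Two consecutive points $s<s'$ differ by at most 1 in each coordinate. Indeed, if $s'_i\ge s_i+2$, choose a tight $z$ with $z_i=s_i+1$; then $(z\vee s)\wedge s'$ extends the chain. Refine the chain into a path of unit steps from the origin to $(N,\dots,N)$. When coordinate $i$ passes from $t-1$ to $t$, let $g_i(t)$ be the current value of $\prod_{j\ne i}(1-s_j/N)$. Define
$$\rho_i=\frac1N\sum_t g_i(t)^k .$$

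*The inequality.* Let $s$ be the last point of the chain before that step, and let $\mathbf e_i$ be the $i$th unit vector. Tightness of $s$, together with (2) at $s+\mathbf e_i$, gives
$$\Phi_i(t)-\Phi_i(t-1)\le\frac1N\prod_{j\ne i}\Bigl(1-\frac{s_j}N\Bigr)\le\frac1N\Bigl(g_i(t)+\frac mN\Bigr).$$
Summing, $\frac1N\sum_{t\le\tau}(f_i(t)-g_i(t))\le\zeta+m/N$ for every $\tau$. By convexity,
$$f_i(t)^k-g_i(t)^k\le kf_i(t)^{k-1}\bigl(f_i(t)-g_i(t)\bigr).$$
The coefficients $kf_i(t)^{k-1}$ are nonincreasing in $t$ and lie in $[0,k]$. Summation by parts now yields the required inequality.

*Membership in $\mathcal R(m,k)$.* Consider a point $s$ of the path at which all the numbers $F_j=1-s_j/N$ are positive. Let $\rho^s_j$ be the contribution to $\rho_j$ of the steps taken from $s$ onward, divided by $F_j\prod_{l\ne j}F_l^k$. Suppose that the next step leads to $s'$ and multiplies $F_i$ by $\theta$.

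If $\theta=0$, all later steps contribute zero, and $\rho^s=\mathbf e_i\in\mathcal R(m,k)$. Otherwise, $\rho^s_i=1-\theta+\theta\rho^{s'}_i$ and $\rho^s_j=\theta^k\rho^{s'}_j$ for $j\ne i$. By Lemma 2 and backward induction, every $\rho^s$ lies in $\mathcal R(m,k)$. At the origin, $\rho^s=\rho$. ∎

### 4.2 Hardness outside the Priority Region

A *Label Cover* instance consists of a biregular bipartite multigraph $(L,V,E)$, label sets $\Sigma$ and $\Gamma$, and a map $\pi_e:\Sigma\to\Gamma$ for each edge. A labeling of $L$ by $\Sigma$ and of $V$ by $\Gamma$ satisfies $e=(\ell,v)$ if $\pi_e$ maps the label of $\ell$ to that of $v$.

We use the following theorem [Arora *et al.*, 1998; Raz, 1998; Feige, 1998]. For every $\eta>0$, with degrees and label sets bounded in terms of $\eta$, it is NP-hard to distinguish *positive* instances, in which all edges can be satisfied, from *negative* ones, in which at most a fraction $\eta$ can. We may assume that $N=|L|$ exceeds any given constant.

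For $f:L\to[0,1]$, let $\mathbb Ef$ be its mean, and let $Mf(v)$ be its mean over the edges at $v$. We may also assume that
$$\mathbb E_v\,|Mf(v)-\mathbb Ef|\le\eta\quad\text{for all }f:L\to[0,1].\tag{3}$$

To obtain (3), we compose with an expander, as in fortification [Moshkovitz, 2014]. Take a $D$-regular graph on $L$ whose nontrivial eigenvalues are at most $\eta D$ in absolute value. For a suitable constant $D$ and all large $N$, one can be built in polynomial time [Alon, 2021]. Replace each edge $e=(\ell,v)$ by the $D$ edges $(\ell',v)$ with $\ell'$ adjacent to $\ell$. A new label of $\ell'$ proposes an old label for each of its neighbors, and the new edge applies $\pi_e$ to the proposal for $\ell$.

Positive instances remain positive. Negative ones remain negative, since letting each $\ell$ adopt the proposal of a random neighbor preserves the satisfied fraction in expectation. The new operator $M$ is the old one composed with averaging on the expander. It thus contracts functions of mean zero by a factor $\eta$ in quadratic mean, which gives (3).

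Following the idea of the multiprover systems of Feige [1998], define a *star* as a tuple $(v;e_1,\dots,e_m)$ consisting of a vertex $v\in V$ and edges $e_i=(\ell_i,v)$, repetitions being allowed. In a uniform star, each $\ell_i$ is uniform, and the edges are independent given $v$.

**Lemma 4** *A uniform star has the following properties.*

P1: *For all $f_1,\dots,f_m:L\to[0,1]$, $\ \mathbb E\prod_if_i(\ell_i)\ge\prod_i\mathbb Ef_i-m\eta$.*

P2: *Let the instance be negative, let $i\ne j$, and let $\Lambda^i_\ell,\Lambda^j_\ell\subseteq\Sigma$ $(\ell\in L)$ be lists of at most $1/\gamma$ labels. Then $\pi_{e_i}(\Lambda^i_{\ell_i})$ meets $\pi_{e_j}(\Lambda^j_{\ell_j})$ with probability at most $\eta/\gamma^2$.*

*Proof.* The left side of P1 equals $\mathbb E_v\prod_iMf_i(v)$. Replace the factors by their means one at a time, using (3).

For P2, label each $\ell$ with a random element of $\Lambda^i_\ell$. For each $v$, pick a random edge $e'=(\ell',v)$, and label $v$ with the image under $\pi_{e'}$ of a random element of $\Lambda^j_{\ell'}$. Use arbitrary labels when lists are empty. The expected satisfied fraction is at least $\gamma^2$ times the probability in P2, and it is at most $\eta$. ∎

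We shall also use the following bound, valid for any random number $Z$ of agents:
$$\mathbb EZ\le\Pr[Z\ge1]+\mathbb E\tbinom Z2.\tag{4}$$

*Proof of the negative part of Theorem 1.* Let $\rho\in[0,1]^m\setminus\mathcal R(m,k)$. By Lemma 1, there is $\gamma\in(0,1)$ such that no $\rho'\in\mathcal R(m,k)$ satisfies $\rho'\ge\rho-6km^2\gamma$. Start from Label Cover with $\eta=\gamma^3$ and $N\ge1/\gamma$.

Create one attribute for each star. Its domain consists of the tuples $(a_1,\dots,a_m)\in(\Sigma\cup\{\bot\})^m$ such that $\pi_{e_i}(a_i)$ is the same for all $i$ with $a_i\ne\bot$. For each $\ell\in L$, agent $i$ has a clique $C^i_\ell$ formed by the stars with $\ell_i=\ell$. Her cliques are disjoint and have the same bounded size.

For each ordered $k$-tuple of attributes of $C^i_\ell$, repetitions being allowed, agent $i$ has one subutility. It equals 1 if their $i$th entries are equal and differ from $\bot$, and 0 otherwise. In a solution $x$, let $p^i_\ell(a)$ be the fraction of the attributes of $C^i_\ell$ whose $i$th entry is $a$. After division by the number of her subutilities, the utility of agent $i$ is
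$$\hat u^i(x)=\frac1N\sum_{\ell}\sum_{a\in\Sigma}p^i_\ell(a)^k .$$

In a positive instance, give each star the labels of $\ell_1,\dots,\ell_m$ in a satisfying labeling. Then $\hat u^i=1$ for all $i$.

In a negative instance, take any $x$. Put $\Lambda^i_\ell=\{a\in\Sigma:p^i_\ell(a)\ge\gamma\}$, and say that a star *serves* $i$ if its $i$th entry lies in $\Lambda^i_{\ell_i}$. Let $f_i(\ell)$ be the fraction of $C^i_\ell$ that serves $i$. Since $k\ge2$, the labels outside the lists contribute at most $\gamma$, so
$$\hat u^i(x)\le\frac1N\sum_\ell f_i(\ell)^k+\gamma .$$
Given $S_1,\dots,S_m\subseteq L$, let $Z$ count the agents $i$ that are served by a uniform star and have $\ell_i\in S_i$. Then $\mathbb EZ$ is the left side of (1). By P1, applied to the indicators of the sets $L\setminus S_i$,
$$\Pr[Z\ge1]\le h(|S_1|,\dots,|S_m|)+m\eta .$$
By P2, $\mathbb E\binom Z2\le m^2\gamma$. So (4) gives (1) with $\zeta=2m^2\gamma$. Lemma 3 then provides $\rho'\in\mathcal R(m,k)$ with $\hat u(x)\le\rho'+4km^2\gamma$. By the choice of $\gamma$, no solution satisfies $\hat u(x)\ge\rho-2\eta$.

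Fix a rational vector $z$ with $\rho-2\eta\le z\le\rho-\eta$. A $(\rho-\eta)$-covering contains a solution with $\hat u\ge z$ if and only if the instance is positive. Computing such a covering is therefore NP-hard. ∎

### 4.3 Hardness with Small Cliques

The cliques just used are much larger than the subutilities. To keep them small, we make the agents compete in $w=k-1$ successive rounds, each of which adds one attribute to a clique.

**Proposition 3** *Assume P ≠ NP, and let $\rho$ be attainable on the instances with cliques of at most $k=w+1\ge2$ attributes. Then there are $p^0,\dots,p^w\in[0,1]^m$ with $p^0=(1,\dots,1)$ and $p^w\ge\rho$ such that, for every set $S$ of agents and every $t<w$,*
$$\sum_{i\in S}p^{t+1}_i\le1-\prod_{i\in S}(1-p^t_i).\tag{5}$$

*Proof.* Start from Label Cover with parameter $\eta$ and property (3). For each agent $i$ and each $\ell\in L$, create a *root* attribute $(i,\ell)$ with domain $\Sigma$. All the other attributes have domain $\Gamma$, carry a star, and have one parent for each agent.

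- The attributes of level 1 are the stars. The $i$-parent of a star is the root $(i,\ell_i)$.
- An attribute of level $t+1\le w$ is a star together with attributes $\omega_1,\dots,\omega_m$ of level $t$, where $\omega_i$ has the same vertex $\ell_i$ as that star. Its $i$-parent is $\omega_i$.

There are polynomially many attributes. By regularity, a uniform attribute of a given level carries a uniform star. Given this star, its parents are independent and uniform among the permitted choices.

For each $i$, the $i$-parent relation is a forest. Attach to each node the clique formed by that node and its ancestors, and link the components arbitrarily. This gives a GAI tree with cliques of at most $w+1$ attributes.

In a solution, the roots $(i,\ell)$ are declared *$i$-alive*. An attribute of positive level is $i$-alive if its $i$-parent is $i$-alive and its value is $\pi_{e_i}(a)$, where $a$ is the value of $(i,\ell_i)$. Let $u^i$ count the $i$-alive attributes of level $w$. Each term of this count depends on a single clique. Let $p^t_i$ be the fraction of $i$-alive attributes at level $t$, with $p^0_i=1$.

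In a positive instance, a satisfying labeling gives $p^w=(1,\dots,1)$.

In a negative instance, take any solution, and let $Z$ count the agents $i\in S$ for which a uniform attribute of level $t+1$ is $i$-alive. Let $f_i(\ell)$ be the probability that its $i$-parent is $i$-alive given $\ell_i=\ell$. Then $\mathbb Ef_i=p^t_i$. By P1,
$$\Pr[Z\ge1]\le1-\mathbb E\prod_{i\in S}(1-f_i(\ell_i))\le1-\prod_{i\in S}(1-p_i^t)+m\eta .$$
By P2, applied to the one-element lists given by the roots, $\mathbb E\binom Z2\le m^2\eta$. By (4), the inequalities (5) hold up to an error $2m^2\eta$.

For every $\eta$, some negative instance has a solution with $p^w\ge\rho-2\eta$. Otherwise a $(\rho-\eta)$-covering would decide Label Cover, as in Section 4.2. Let $\eta\to0$ and extract a convergent subsequence of the corresponding $(p^0,\dots,p^w)$. ∎

*Proof of Theorem 2.* The positive statements follow from Propositions 1 and 2, together with the estimate of Proposition 4 below. For the negative ones, let $\rho$ be attainable and apply Proposition 3.

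Taking singletons in (5) shows that $p^t_i$ is nonincreasing in $t$. Taking $t=0$ gives $\sum_i\rho_i\le\sum_ip^1_i\le1$. This proves part 1.

Suppose next that two agents satisfy $p^T_i,p^T_j\ge\tau\ge0$ at some level $T$, and put $z_t=p^t_i+p^t_j-\tau$. For $t<T$ we have $(p^t_i-\tau)(p^t_j-\tau)\ge0$, that is, $p^t_ip^t_j\ge\tau z_t$. Hence (5), with $S=\{i,j\}$, gives
$$z_{t+1}\le(1-\tau)z_t\qquad(t<T).\tag{6}$$
For $m=2$, take $T=w$ and $\tau=\min_i\rho_i$. Since $z_1\le1-\tau$, we obtain $\max_i\rho_i\le z_w\le(1-\tau)^w$. This proves part 2.

For part 3, fix $0<\varepsilon\le1/2$. Suppose that a group of at least two agents has $p^T_i\ge\tau$, where $\tau T\ge8/\varepsilon$. As $\tau\le1$, the integer $T'=\lfloor\varepsilon T\rfloor$ is at least $\varepsilon T/2$. By (6) and $z_T\ge\tau$, any two agents of the group satisfy
$$p^{T'}_i+p^{T'}_j\ge\tau e^{(1-\varepsilon)\tau T}.$$
So all of them, except possibly one, have $p^{T'}_i\ge\tau'=\frac\tau2e^{(1-\varepsilon)\tau T}$. Moreover,
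$$(1-\varepsilon)\tau'T'\ \ge\ \frac\varepsilon8\,\tau T\,e^{(1-\varepsilon)\tau T}\ \ge\ e^{(1-\varepsilon)\tau T}.$$
Thus removing one agent exponentiates the quantity $(1-\varepsilon)\tau T$, and the condition $\tau T\ge8/\varepsilon$ is preserved.

Let $\alpha$ be an attainable factor. If $w/\alpha\ge8/\varepsilon$, start from all the agents, with $T=w$ and $\tau=1/\alpha$, and perform this step $m-1$ times. One agent remains, so the final value of $\tau T$ is at most $k$. For large $k$, it follows in all cases that
$$(1-\varepsilon)\,w/\alpha\le\max\{8/\varepsilon,\ \ln^{(m-1)}k\}.$$
Since $\varepsilon$ is arbitrary, this proves part 3. ∎

## 5 Values of the Threshold

Let $\alpha(m,k)$ be the least $\alpha$ such that $(1/\alpha,\dots,1/\alpha)\in\mathcal R(m,k)$. By Theorem 1, for $m,k\ge2$ it is the best attainable factor on $(m,k)$-instances, unless P = NP.

**Proposition 4** *We have $\alpha(1,k)=1$ and, for $m\ge2$, $\alpha(m,k)$ is the unique $\alpha>1$ such that*
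$$\alpha\,(1-1/\alpha)^k=\alpha(m-1,k).$$
*For fixed $k$ and $m\to\infty$, $\alpha(m,k)\sim km$. For fixed $m\ge2$ and $k\to\infty$, $\alpha(m,k)\sim k/\ln^{(m-1)}k$.*

*Proof.* For a constant vector $(t,\dots,t)$ with $t>0$, Definition 3 reads $q_1=t$ and $q_{j+1}=q_j(1-q_j)^{-k}$. The map $q\mapsto q(1-q)^{-k}$ is an increasing bijection from $[0,1)$ onto $[0,\infty)$. The largest feasible $t$ is thus the one sent to 1 by $m-1$ iterations, which gives the recurrence.

The increment $\alpha(m,k)-\alpha(m-1,k)$ equals $\alpha(1-(1-1/\alpha)^k)$. It is at least 1 and tends to $k$ as $\alpha\to\infty$. Hence $\alpha(m,k)\sim km$.

Now fix $m$ and $\varepsilon\in(0,1)$, and let $k$ be large. Put $x_j=kq_j$ and $\lambda_j=\ln^{(m-j)}k$, so that $\lambda_{j+1}=e^{\lambda_j}$ and $\lambda_m=k$. As long as $x_j<k$,
$$x_je^{x_j}\le x_{j+1}\le x_j\exp\bigl(x_j/(1-x_j/k)\bigr).$$
If $t$ were feasible with $x_1>\lambda_1$, the left inequality would give $x_j>\lambda_j$ for all $j$, contradicting $q_m\le1$. If $x_1\le(1-\varepsilon)\lambda_1$, the right inequality gives $x_j\le(1-\varepsilon)\lambda_j$ for all $j$, because $\lambda_j\to\infty$ and $\lambda_j\le\ln k$ for $j<m$. In that case $t$ is feasible. ∎

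The table below gives $\alpha(m,k)$ to three significant digits.

| Agents | $k=2$ | $k=3$ | $k=5$ | $k=10$ | $k=100$ |
|---|---|---|---|---|---|
| 2 | 2.62 | 3.15 | 4.08 | 6.06 | 29.9 |
| 3 | 4.39 | 5.65 | 7.97 | 13.3 | 90.7 |
| 4 | 6.23 | 8.30 | 12.2 | 21.4 | 166 |
| 5 | 8.11 | 11.0 | 16.7 | 30.0 | 248 |

## 6 Conclusion

With a common GAI tree, the Pareto set of a fixed number of agents can be approximated arbitrarily well. With individual trees and nonnegative subutilities of at most $k\ge2$ attributes, the attainable guarantees are exactly those of $\mathcal R(m,k)$, unless P = NP. A loss of a factor 2 is already unavoidable for two agents whose interaction graphs are forests.

For two agents, the tradeoff between $q$ and $(1-q)^k$ is familiar from the probabilistic construction of balanced independent sets in bipartite graphs; see [Axenovich *et al.*, 2021]. Our results show that, for GAI utilities, this tradeoff and its extension to any fixed number of agents form the exact computational limit.

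Some questions remain open. The exponent in the running time of `PriorityCover` is large, and no practical efficiency is claimed. The reductions use domains that grow as the threshold is approached, so better guarantees may hold for Boolean attributes. Finally, when the cliques have at most $k\ge3$ attributes, Theorem 2 gives the threshold asymptotically, but not its exact value.

## References

[Alon, 2021] N Alon. Explicit expanders of every degree and size. *Combinatorica*, 41, 2021.

[Arora *et al.*, 1998] S Arora, C Lund, R Motwani, M Sudan, and M Szegedy. Proof verification and the hardness of approximation problems. *J. of ACM*, 45(3), 1998.

[Axenovich *et al.*, 2021] M Axenovich, J-S Sereni, R Snyder, and L Weber. Bipartite independence number in graphs with bounded maximum degree. *SIAM J. on Discrete Mathematics*, 35(2), 2021.

[Bacchus and Grove, 1995] F Bacchus and A Grove. Graphical models for preference and utility. In *UAI*, 1995.

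[Bhangale *et al.*, 2015] A Bhangale, S Kopparty, and S Sachdeva. Simultaneous approximation of constraint satisfaction problems. In *ICALP*, 2015.

[Border, 1991] K Border. Implementation of reduced form auctions: a geometric approach. *Econometrica*, 59(4), 1991.

[Che *et al.*, 2013] Y-K Che, J Kim, and K Mierendorff. Generalized reduced-form auctions: a network-flow approach. *Econometrica*, 81(6), 2013.

[Dubus *et al.*, 2009] J-P Dubus, C Gonzales, and P Perny. Multiobjective optimization using GAI models. In *IJCAI*, 2009.

[Feige, 1998] U Feige. A threshold of ln n for approximating set cover. *J. of ACM*, 45(4), 1998.

[Gonzales and Perny, 2004] C Gonzales and P Perny. GAI networks for utility elicitation. In *KR*, 2004.

[Hart and Reny, 2015] S Hart and P Reny. Implementation of reduced form mechanisms: a simple approach and a new characterization. *Economic Theory Bulletin*, 3, 2015.

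[Lee and Manurangsi, 2024] E Lee and P Manurangsi. Hardness of approximating bounded-degree Max 2-CSP and independent set on k-claw-free graphs. In *ITCS*, 2024.

[Moshkovitz, 2014] D Moshkovitz. Parallel repetition from fortification. In *FOCS*, 2014.

[Papadimitriou and Yannakakis, 2000] C H Papadimitriou and M Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *FOCS*, 2000.

[Raz, 1998] R Raz. A parallel repetition theorem. *SIAM J. on Computing*, 27(3), 1998.

[Romero *et al.*, 2023] M Romero, M Wrochna, and S Živný. Pliability and approximating Max-CSPs. *J. of ACM*, 70(6), 2023.
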